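# Sharp limits on extrapolation in a simultaneous projection algorithm for the inconsistent multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dang and Gao for the multiple-sets split feasibility problem uses one extrapolation factor in each of the two spaces, and it converges when the problem has a solution. We determine how much of this extrapolation can be kept when a solution need not exist. We use metric projections in Euclidean spaces. We assume that each of the two families of sets has a common point and, in the inconsistent case, that the proximity function is coercive. Let each factor $\lambda\ge1$ be replaced by $\psi(\lambda)$, where $\psi$ is positive, continuous, locally Lipschitz on $(1,\infty)$, and $\psi(1)=1$. With square-summable, non-summable step sizes, the algorithm converges on all such problems if and only if $\lambda\sqrt{\lambda-1}\,|\psi'(\lambda)|\le\psi(\lambda)$ almost everywhere. Hence the factors may be truncated at $2$ but at no higher level, and $e^{\pi}$ is the sharp bound on $\psi$. When the condition fails, there is a planar problem on which smaller steps do not help. If the matrix has orthonormal rows, the sharp order of growth of $\psi$ is $\sqrt\lambda$, and the choice $\psi(\lambda)=\sqrt\lambda$ gives convergence to a minimax point.

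*Keywords:* multiple-sets split feasibility problem; inconsistent problem; extrapolation; monotone operator; counterexample

*MSC 2020:* 90C25, 47H05, 65K10

## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a nonzero $M\times N$ matrix. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [5] asks for a point $x$ with

$$x\in C=\bigcap_{i=1}^tC_i,\qquad Ax\in Q=\bigcap_{j=1}^rQ_j. \tag{1.1}$$

It is called consistent if such a point exists. In applications such as radiation therapy planning, consistency is usually not known in advance. Methods for (1.1) and its special cases include the CQ algorithm [4], simultaneous subgradient projections [6] and self-adaptive schemes [15].

We first recall the basic method. Fix positive weights with $\sum_i\alpha_i=\sum_j\beta_j=1$, let $\varrho=\|A\|^2$ be the spectral radius of $A^{\mathrm T}A$, and put

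$$u(x)=\sum_i\alpha_i(x-P_{C_i}x),\qquad w(y)=\sum_j\beta_j(y-P_{Q_j}y),\qquad v(x)=\frac1\varrho A^{\mathrm T}w(Ax),$$

where $P_S$ is the metric projection onto $S$. The violations of the two families of constraints are measured by

$$F(x)=\Big(\sum_i\alpha_i\,d(x,C_i)^2\Big)^{1/2},\qquad H(x)=\Big(\frac1\varrho\sum_j\beta_j\,d(Ax,Q_j)^2\Big)^{1/2}.$$

The proximity function $p=\frac12(F^2+H^2)$ has gradient $u+v$. For $0<s<1$, the iteration

$$x^{k+1}=x^k-s\big(u(x^k)+v(x^k)\big) \tag{1.2}$$

converges to a minimizer of $p$ whenever there is one, whether or not (1.1) is consistent; see [5], and also [8] and the survey [7].

To accelerate (1.2), Dang and Gao [9] multiplied its two terms by separate extrapolation factors $\lambda(x^k)$ and $m(Ax^k)$ of Pierra's type [14], where

$$\lambda(x)=\frac{\sum_i\alpha_i\,d(x,C_i)^2}{\|u(x)\|^2},\qquad m(y)=\frac{\sum_j\beta_j\,d(y,Q_j)^2}{\|w(y)\|^2}, \tag{1.3}$$

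with $\lambda=1$ on $C$ and $m=1$ on $Q$. However, their convergence theorem requires consistency. For a single factor formed from all $t+r$ sets this is to be expected, because in the inconsistent case that factor blows up near the minimizers of $p$. The two factors (1.3) do not have this defect: they are finite as soon as $C$ and $Q$ are nonempty, even if $A(C)\cap Q=\emptyset$. It is therefore natural to ask whether consistency can be dropped and, if not, how much of the extrapolation can be kept.

We answer this question for the algorithms obtained by replacing the factors by $\psi(\lambda)$ and $\psi(m)$. Here $\psi$ is positive, continuous and locally Lipschitz on $(1,\infty)$, with $\psi(1)=1$. We assume that $C$ and $Q$ are nonempty, and that (1.1) is consistent or $p$ is coercive. The step sizes satisfy $\sum s_k=\infty$ and $\sum s_k^2<\infty$. The results are as follows.

1. The algorithm converges on every such problem if and only if
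$$\lambda\sqrt{\lambda-1}\,|\psi'(\lambda)|\le\psi(\lambda)\quad\text{for almost every }\lambda>1 \tag{1.4}$$
(Theorems 3.1 and 4.1). This excludes the algorithm of [9] and every positive power of its factors. It allows $\psi(\lambda)=\min\{\lambda,\Lambda\}$ exactly when $\Lambda\le2$. It also forces $\psi<e^\pi$, and this constant is best possible.

2. If $AA^{\mathrm T}=\varrho I$, unbounded extrapolation is possible. For $0<\theta\le\frac12$, the choice $\psi(\lambda)=\lambda^\theta$ gives convergence to a minimizer of the $\ell_q$-norm of $(F,H)$, where $q=(2-2\theta)/(1-2\theta)\in(2,\infty]$ (Theorem 3.2). If $\psi(\lambda)/\sqrt\lambda$ is unbounded, convergence fails already for three lines in the plane and $A=I$ (Theorem 4.1).

The closest earlier results known to us concern Polyak's step size, of which Pierra's extrapolation is a special case. Bauschke et al. [2] studied nonexpansiveness and monotonicity of the corresponding subgradient projectors. Orabona and D'Orazio [12] found unstable fixed points and cycles when the optimal value is underestimated; there the step size blows up near the minimizer. Truncated Polyak steps for the individual terms of a sum were used by Loizou et al. [11]. Orvieto et al. [13] showed that, without a common minimizer, a decreasing multiplier leaves a bias in the point which these steps approach.

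In our examples the factors stay bounded, and the iterates have no limit at all, however small the steps are. To our knowledge, neither the exact condition (1.4) nor the convergence theorem for the powers $\theta\le\frac12$ has appeared before.

Section 2 collects the tools we need. Section 3 states the damped algorithms and proves their convergence. Section 4 gives the matching counterexamples, and Section 5 contains some final remarks.

## 2. Preliminaries

For a nonempty closed convex set $S$ we use the inequality

$$\langle x-P_Sx,\ z-P_Sx\rangle\le0,\qquad z\in S. \tag{2.1}$$

We also use that $I-P_S$ is the gradient of $\frac12d(\cdot,S)^2$ and is firmly nonexpansive [1]. (A map $T$ is firmly nonexpansive if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$.) We write $f=F^2/2$ and $h=H^2/2$.

The following assumptions on the problem and on the step sizes will be used.

**(H)** The sets $C$ and $Q$ are nonempty, and either (1.1) is consistent or $p(x)\to\infty$ as $\|x\|\to\infty$.

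**(S)** $s_k>0$, $\ \sum_k s_k=\infty$ and $\ \sum_k s_k^2<\infty$.

The coercivity in (H) holds, for instance, if one of the sets $C_i$ is bounded.

**Lemma 2.1.**

(a) *The functions $F,H$ are convex and $1$-Lipschitz. The functions $f,h$ are convex, and their gradients $u,v$ are firmly nonexpansive.*

(b) *$\|u\|\le F$ and $\|v\|\le H$.*

(c) *If $z\in C$, then $\langle u(x),x-z\rangle\ge F(x)^2$. If $Az\in Q$, then $\langle v(x),x-z\rangle\ge H(x)^2$.*

*Proof.* Distance functions are convex and $1$-Lipschitz. Thus (a) and (b) follow from the facts above, the convexity of $\|\cdot\|^2$ and $\|A\|=\sqrt\varrho$. By (2.1), $\langle x-P_Sx,x-z\rangle\ge d(x,S)^2$ for $z\in S$, and summation gives (c). ∎

The statements about $u$ apply equally to $w$ in $\mathbb R^M$. So, if $C$ and $Q$ are nonempty, the factors $\lambda$ and $m$ take values in $[1,\infty)$ and are continuous outside $C$ and $Q$, respectively.

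**Definition 2.1.** A *rule* is a continuous function $\psi\colon[1,\infty)\to(0,\infty)$ which is locally Lipschitz on $(1,\infty)$ and satisfies $\psi(1)=1$. Its *index* is

$$\kappa(\psi)=\operatorname*{ess\,sup}_{\lambda>1}\frac{\lambda\sqrt{\lambda-1}\,|\psi'(\lambda)|}{\psi(\lambda)}\in[0,\infty].$$

Condition (1.4) says that $\kappa(\psi)\le1$. If $\lambda=\sec^2\varphi$, then $d\lambda/d\varphi=2\lambda\sqrt{\lambda-1}$. Hence, for a rule of finite index,

$$|\log\psi(\sec^2\varphi)-\log\psi(\sec^2\varphi')|\le2\kappa(\psi)\,|\varphi-\varphi'|,\qquad \varphi,\varphi'\in[0,\pi/2). \tag{2.2}$$

In particular, the ratio of any two values of $\psi$ is at most $e^{\pi\kappa(\psi)}$.

The next lemma is a standard quasi-Fejér argument. For a symmetric positive definite matrix $G$ we write $\|x\|_G^2=\langle x,Gx\rangle$.

**Lemma 2.2.** *Let $V\colon\mathbb R^N\to\mathbb R^N$ be continuous with $\|V(x)\|=O(1+\|x\|)$. Let (S) hold and let $x^{k+1}=x^k-s_kV(x^k)$.*

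(a) *If $\langle V(x),x-z\rangle\ge0$ for some $z$ and all $x$ outside a bounded set, then $\{x^k\}$ is bounded.*

(b) *If this inequality holds for all $x$, then $\{x^k\}$ has an accumulation point $x^*$ with $\langle V(x^*),x^*-z\rangle=0$.*

(c) *Let $\{x^k\}$ be bounded, with an accumulation point $z$. If $\langle V(x),G(x-z)\rangle\ge0$ for some symmetric positive definite $G$ and all $x$ near $z$, then $x^k\to z$.*

*Proof.* We have

$$\|x^{k+1}-z\|_G^2=\|x^k-z\|_G^2-2s_k\langle V(x^k),G(x^k-z)\rangle+s_k^2\|V(x^k)\|_G^2. \tag{2.3}$$

(a) Take $G=I$ and $d_k=1+\|x^k-z\|^2$. There are constants $c_1,c_2$ such that $d_{k+1}\le c_1$ when $x^k$ lies in the bounded set, and $d_{k+1}\le(1+c_2s_k^2)d_k$ otherwise. Hence $d_k\le\max\{d_0,c_1\}\prod_j(1+c_2s_j^2)<\infty$.

(b) By (a) and (2.3), $\sum_k s_k\langle V(x^k),x^k-z\rangle<\infty$. Since $\sum_k s_k=\infty$, the inner products tend to zero along a subsequence, which we may take to be convergent.

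(c) Let $\varepsilon>0$ be so small that the assumed inequality holds when $\|x-z\|_G^2\le2\varepsilon$. Choose $l$ with $\|x^l-z\|_G^2\le\varepsilon$ and $\sum_{k\ge l}s_k^2\|V(x^k)\|_G^2\le\varepsilon$. By (2.3) and induction, $\|x^k-z\|_G^2\le2\varepsilon$ for all $k\ge l$. ∎

In [9] the sets are level sets of convex functions, and subgradient projections are used. If these functions are the distance functions of the sets, the subgradients are uniformly bounded and the subgradient projections are the metric ones. The method then reads as follows.

**Algorithm 2.1** ([9]). Choose $x^0$ and $0<s<2\min\{\varrho,1\}/(1+\varrho)$, and let

$$x^{k+1}=x^k-s\big(\lambda(x^k)u(x^k)+m(Ax^k)v(x^k)\big).$$

The weights are normalized differently in [9]. This is immaterial, since $\lambda u$ and $mw$ do not change when the weights of a family are multiplied by a positive constant.

## 3. Damped extrapolated projection algorithms and their convergence

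We apply a rule to both factors of Algorithm 2.1.

**Algorithm 3.1.** Choose a rule $\psi$, a point $x^0$ and step sizes $s_k>0$. Let $x^{k+1}=x^k-s_kV(x^k)$, where

$$V(x)=\psi(\lambda(x))\,u(x)+\psi(m(Ax))\,v(x). \tag{3.1}$$

With constant steps, $\psi\equiv1$ gives (1.2), and $\psi(\lambda)=\lambda$ gives Algorithm 2.1.

**Theorem 3.1.** *Assume (H) and $\kappa=\kappa(\psi)\le1$. Suppose that either (S) holds, or $\kappa<1$ and $s_k\equiv s$ with*

$$0<s<\bar s:=\frac{1-\kappa}{\sup\psi}.$$

*Then every sequence generated by Algorithm 3.1 converges to a zero $x^*$ of $V$. This point minimizes $\psi(\lambda(x^*))f+\psi(m(Ax^*))h$, and*

$$p(x^*)\le e^{\pi\kappa}\min p.$$

*In particular, $x^*$ solves (1.1) if the problem is consistent.*

The proof rests on the following inequality.

**Lemma 3.1.** *Let $\mathcal D$ be a nonzero subspace of a Euclidean space $\mathcal E$, and put $\Omega=\mathcal E\setminus\mathcal D^\perp$. For $a\in\Omega$, let $\varphi(a)\in[0,\pi/2)$ be the angle between $a$ and $\mathcal D$. Let $\chi\colon[0,\pi/2)\to(0,\infty)$ be such that $\log\chi$ is $2$-Lipschitz. Define $T_\chi a=\chi(\varphi(a))\,a$ on $\Omega$ and $T_\chi0=0$. Then*

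$$\langle T_\chi a-T_\chi b,\ a-b\rangle>0\qquad\text{for all distinct }a,b\in\Omega\cup\{0\}.$$

*Proof.* The claim is clear if $a=0$ or $b=0$. Otherwise let $\omega$ be the angle between $a$ and $b$, and put $\chi_a=\chi(\varphi(a))$, $\chi_b=\chi(\varphi(b))$. The inner product equals

$$\chi_a\|a\|^2+\chi_b\|b\|^2-(\chi_a+\chi_b)\|a\|\|b\|\cos\omega. \tag{3.2}$$

This is positive if $\omega\ge\pi/2$. If $\omega=0$, then $\chi_a=\chi_b$ and (3.2) equals $\chi_a\|a-b\|^2>0$.

Let $0<\omega<\pi/2$. On the unit sphere, $\varphi$ is the geodesic distance to the unit sphere of $\mathcal D$, so $|\varphi(a)-\varphi(b)|\le\omega$. Therefore

$$\frac{\chi_a+\chi_b}{2\sqrt{\chi_a\chi_b}}=\cosh\Big(\frac12\log\frac{\chi_a}{\chi_b}\Big)\le\cosh\omega.$$

By the arithmetic–geometric mean inequality, (3.2) is at least

$$2\sqrt{\chi_a\chi_b}\,\|a\|\|b\|\,(1-\cosh\omega\cos\omega).$$

This is positive, because $\log(\cosh\omega\cos\omega)$ vanishes at $0$ and has derivative $\tanh\omega-\tan\omega<0$ on $(0,\pi/2)$. ∎

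*Proof of Theorem 3.1.* By (2.2), $0<\inf\psi\le\sup\psi<\infty$. Put $U=\psi(\lambda)u$ and $W=\psi(m)w$, so that

$$V(x)=U(x)+\varrho^{-1}A^{\mathrm T}W(Ax).$$

The map $U$ is continuous outside $C$, and $\|U\|\le F\sup\psi$. Hence it is continuous everywhere and grows at most linearly. The same holds for $W$ and $V$.

*Step 1. Monotonicity.* We claim that, for all $x,y$,

$$\langle U(x)-U(y),x-y\rangle\ge\bar s\,\|U(x)-U(y)\|^2, \tag{3.3}$$

and that the left side vanishes only if $U(x)=U(y)$. Here $\bar s=0$ when $\kappa=1$.

We use Pierra's product space [14]. Let $\mathcal E=(\mathbb R^N)^t$ with inner product $\sum_i\alpha_i\langle a_i,b_i\rangle$. Let $\iota x=(x,\dots,x)$ and $\mathcal D=\iota(\mathbb R^N)$. Put

$$a=(x-P_{C_i}x)_i,\qquad b=(y-P_{C_i}y)_i,\qquad\chi(\varphi)=\psi(\sec^2\varphi).$$

Then $\|a\|=F(x)$ and $P_{\mathcal D}a=\iota u(x)$. So either $a=0$, or $a\in\Omega$ and $\sec^2\varphi(a)=\lambda(x)$. In both cases $P_{\mathcal D}T_\chi a=\iota U(x)$. The same is true for $b$ and $y$.

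Since $\iota(x-y)-(a-b)=(P_{C_i}x-P_{C_i}y)_i$, inequality (2.1) gives

$$\langle a,\iota(x-y)\rangle\ge\langle a,a-b\rangle,\qquad\langle b,\iota(x-y)\rangle\le\langle b,a-b\rangle.$$

Multiply these by $\psi(\lambda(x))$ and $\psi(\lambda(y))$, respectively, and subtract. We obtain

$$\langle U(x)-U(y),x-y\rangle\ge\langle T_\chi a-T_\chi b,a-b\rangle. \tag{3.4}$$

By (2.2) and Lemma 3.1, the right side is positive unless $a=b$, and $a=b$ implies $U(x)=U(y)$. This proves the claim for $\kappa=1$.

For $0<\kappa<1$, put $\tilde\chi=1/\chi-\bar s$. Since $1-\bar s\chi\ge\kappa$, the function $\tilde\chi$ is positive, its logarithm is locally Lipschitz, and almost everywhere

$$|(\log\tilde\chi)'|=\frac{|(\log\chi)'|}{1-\bar s\chi}\le2.$$

Moreover, $T_{\tilde\chi}T_\chi a=a-\bar sT_\chi a$. Lemma 3.1, applied to $\tilde\chi$ at the points $T_\chi a$ and $T_\chi b$, yields

$$\langle T_\chi a-T_\chi b,a-b\rangle\ge\bar s\,\|T_\chi a-T_\chi b\|^2\ge\bar s\,\|U(x)-U(y)\|^2.$$

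For $\kappa=0$ this is immediate, since $\chi\equiv1$ and $\bar s=1$. Together with (3.4), this proves (3.3).

The claim also holds for $W$, by the same proof. Using $\|\varrho^{-1}A^{\mathrm T}y\|^2\le\varrho^{-1}\|y\|^2$, we conclude that

$$\langle V(x)-V(y),x-y\rangle\ge\frac{\bar s}2\|V(x)-V(y)\|^2, \tag{3.5}$$

and that the left side vanishes only if $V(x)=V(y)$.

*Step 2. Existence of a zero.* Every solution of (1.1) is a zero of $V$. If there is no solution, then $p$ is coercive. By the convexity of $f$ and $h$,

$$\langle V(x),x\rangle\ge p(x)\inf\psi-p(0)\sup\psi.$$

This is positive on a large sphere, so $V$ has a zero by Brouwer's theorem.

*Step 3. Convergence.* This part is standard; compare [3]. Let $V(z)=0$. Under (S), Lemma 2.2(a),(b) and (3.5) show that $\{x^k\}$ is bounded and has an accumulation point $x^*$ with $\langle V(x^*)-V(z),x^*-z\rangle=0$. By Step 1, $V(x^*)=0$. Then Lemma 2.2(c) with $G=I$ gives $x^k\to x^*$.

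For a constant step $s<\bar s$, (2.3) and (3.5) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s(\bar s-s)\|V(x^k)\|^2.$$

So $\{x^k\}$ is bounded and $V(x^k)\to0$. Any accumulation point $x^*$ is thus a zero of $V$, and the choice $z=x^*$ shows that $x^k\to x^*$.

Finally, $V(x^*)$ is the gradient at $x^*$ of the convex function $\psi(\lambda(x^*))f+\psi(m(Ax^*))h$, so $x^*$ minimizes this function. Its two coefficients differ by a factor of at most $e^{\pi\kappa}$, which gives the bound on $p(x^*)$. ∎

Theorem 3.1 covers only bounded rules. Unbounded ones can be used if the second factor is measured after $A^{\mathrm T}$ has been applied, as in the self-adaptive step sizes of [15].

**Algorithm 3.2.** Suppose that $C$ and $A^{-1}(Q)$ are nonempty. Choose $\theta>0$, a point $x^0$ and step sizes $s_k>0$. Let $x^{k+1}=x^k-s_kV_\theta(x^k)$, where

$$V_\theta=\Big(\frac{F^2}{\|u\|^2}\Big)^\theta u+\Big(\frac{H^2}{\|v\|^2}\Big)^\theta v.$$

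The first term is taken to be zero where $F=0$, and the second where $H=0$.

By Lemma 2.1(c) this is well defined. If $AA^{\mathrm T}=\varrho I$, then $A$ is surjective and $H(x)^2/\|v(x)\|^2=m(Ax)$ for $Ax\notin Q$. In that case Algorithm 3.2 is exactly Algorithm 3.1 with $\psi(\lambda)=\lambda^\theta$.

**Theorem 3.2.** *Assume (H), (S), $A^{-1}(Q)\ne\emptyset$ and $0<\theta\le\frac12$. Then every sequence generated by Algorithm 3.2 converges. If $\theta<\frac12$, its limit minimizes*

$$F^q+H^q,\qquad q=\frac{2-2\theta}{1-2\theta}.$$

*If $\theta=\frac12$, its limit minimizes $\max\{F,H\}$.*

*Proof.* Put $\gamma=1-2\theta\in[0,1)$ and write

$$V:=V_\theta=an+bn',\qquad a=F^{2\theta}\|u\|^\gamma,\quad b=H^{2\theta}\|v\|^\gamma,\quad n=\frac u{\|u\|},\quad n'=\frac v{\|v\|}.$$

Where $F=0$ we take $a=0$ and let $n$ be any unit vector, and similarly where $H=0$. By Lemma 2.1(b),

$$\|u\|\le a\le F,\qquad\|v\|\le b\le H. \tag{3.6}$$

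Thus $V$ is continuous and grows at most linearly.

*Step 1. Boundedness and the consistent case.* Let $z_1\in C$ and $Az_2\in Q$. By Lemma 2.1(c) and (3.6), for all $x$ and $z$,

$$\langle V(x),x-z\rangle\ge F(x)^2+H(x)^2-F(x)\|z-z_1\|-H(x)\|z-z_2\|. \tag{3.7}$$

If (1.1) is consistent, this gives $\langle V(x),x-z\rangle\ge2p(x)$ for every solution $z$. By Lemma 2.2(b) some accumulation point is a solution, and by Lemma 2.2(c) it is the limit.

From now on let (1.1) be inconsistent. Then $p$ is coercive, so $\{x^k\}$ is bounded by (3.7) and Lemma 2.2(a). Also $a$ and $b$ never vanish together. Hence

$$V=0\iff a=b>0\ \text{ and }\ n'=-n. \tag{3.8}$$

*Step 2. The zeros of $V$ are minimizers, and one of them is an accumulation point.* First let $\gamma>0$. Then $q=1+1/\gamma>2$, and $\Phi=(F^q+H^q)/q$ is convex and continuously differentiable, with

$$\nabla\Phi=F^{q-2}u+H^{q-2}v=a^{1/\gamma}n+b^{1/\gamma}n'.$$

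By (3.8), every zero of $V$ minimizes $\Phi$. At every other point,

$$\langle\nabla\Phi,V\rangle=(a^{1/\gamma}-b^{1/\gamma})(a-b)+(a^{1/\gamma}b+ab^{1/\gamma})\big(1+\langle n,n'\rangle\big)>0. \tag{3.9}$$

Next let $\gamma=0$, so that $a=F$ and $b=H$, and put $\Phi=\max\{f,h\}$. At a zero of $V$ we have $f=h$, and $0$ is a convex combination of $u$ and $v$. Such a point minimizes $\Phi$. At every other point with $f\ge h$,

$$\langle u,V\rangle=\|u\|\Big(F-H+H\big(1+\langle n,n'\rangle\big)\Big)>0. \tag{3.10}$$

Symmetrically, $\langle v,V\rangle>0$ where $V\ne0$ and $h\ge f$.

Suppose that no accumulation point is a zero of $V$. Then the closure $X$ of some tail of $\{x^k\}$ is a compact set without zeros of $V$. We claim that, for some $\eta>0$ and all large $k$,

$$\Phi(x^{k+1})\le\Phi(x^k)-\eta s_k. \tag{3.11}$$

For $\gamma>0$ this follows from (3.9), since $s_k\to0$ and $\nabla\Phi$ is uniformly continuous on bounded sets.

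For $\gamma=0$, (3.10) and compactness give $\varepsilon,\eta>0$ such that $\langle u,V\rangle\ge2\eta$ on $X\cap\{f\ge h-\varepsilon\}$ and $\langle v,V\rangle\ge2\eta$ on $X\cap\{h\ge f-\varepsilon\}$. Let $k$ be large. If $f(x^k)\ge h(x^k)-\varepsilon$, then $f(x^{k+1})\le f(x^k)-\eta s_k$. Otherwise $f(x^{k+1})\le\Phi(x^k)-\varepsilon+O(s_k)$. In both cases $f(x^{k+1})\le\Phi(x^k)-\eta s_k$. The same holds for $h$, which proves (3.11).

But (3.11) contradicts $\Phi\ge0$ and $\sum s_k=\infty$. So there is an accumulation point $z$ with $V(z)=0$.

*Step 3. Convergence of the whole sequence.* We construct a matrix $G$ for Lemma 2.2(c). By (3.8), $a(z)=b(z)=:a_0>0$, and

$$u(z)=ce,\qquad v(z)=-c'e$$

for a unit vector $e$ and some $c,c'>0$. Also $f(z),h(z)>0$. For $x$ near $z$, put

$$\xi=\langle e,x-z\rangle,\qquad E_f=\langle u(x)-u(z),x-z\rangle,\qquad E_h=\langle v(x)-v(z),x-z\rangle,$$

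and let $E=E_f+E_h$ and $\Delta=E+\xi^2$. Firm nonexpansiveness and convexity give

$$\|u(x)-ce\|^2\le E_f,\qquad 0\le f(x)-f(z)-c\xi\le E_f,$$

$$\|v(x)+c'e\|^2\le E_h,\qquad 0\le h(x)-h(z)+c'\xi\le E_h.$$

Below, functions without an argument are evaluated at $x$, and the $O$-terms refer to $x\to z$. The numbers $\tau_1=\|u\|/c-1$ and $\tau_2=\|v\|/c'-1$ are $O(\sqrt E)$, and so are $\|n-e\|$ and $\|n'+e\|$. Since $n,n',e$ are unit vectors,

$$\langle n,e\rangle=1+O(E),\qquad\langle n',e\rangle=-1+O(E).$$

Expanding $a/a_0=(f/f(z))^\theta(1+\tau_1)^\gamma$, and likewise $b/a_0$, we get

$$\frac a{a_0}=1+\frac{\theta c}{f(z)}\xi+\gamma\tau_1+O(\Delta),\qquad\frac b{a_0}=1-\frac{\theta c'}{h(z)}\xi+\gamma\tau_2+O(\Delta).$$

Put $\tau=\tau_1-\tau_2$ and $d=\theta\big(c/f(z)+c'/h(z)\big)>0$. Then

$$\langle V,e\rangle=a_0(d\xi+\gamma\tau)+O(\Delta).$$

By (3.6), we also have

$$\begin{aligned}\langle V,x-z\rangle&=\xi\Big(\frac a{1+\tau_1}-\frac b{1+\tau_2}\Big)+\frac a{\|u\|}E_f+\frac b{\|v\|}E_h\\&\ge a_0\xi\big(d\xi+(\gamma-1)\tau\big)+E+O(|\xi|\Delta).\end{aligned}$$

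For a fixed $\Gamma\ge1$ and $G=I+(\Gamma-1)ee^{\mathrm T}$, it follows that

$$\langle V,G(x-z)\rangle\ge E+a_0\Gamma d\,\xi^2+a_0(\Gamma\gamma-1)\xi\tau+O(|\xi|\Delta). \tag{3.12}$$

If $\gamma>0$, take $\Gamma=1/\gamma$, which removes the mixed term. If $\gamma=0$, then $a_0|\xi\tau|\le E/2+c_1\xi^2$ with $c_1$ independent of $\Gamma$, and we take $\Gamma$ so that $a_0\Gamma d>c_1$.

In both cases the right side of (3.12) is at least $(c_2-c_3|\xi|)\Delta$ with constants $c_2,c_3>0$. It is therefore nonnegative near $z$, and Lemma 2.2(c) gives $x^k\to z$. ∎

## 4. Lower bounds and examples

We now show that the bound $\kappa\le1$ in Theorem 3.1 and the growth $\sqrt\lambda$ in Theorem 3.2 cannot be improved. In all our examples $V$ has a single zero, which repels the iterates. The same mechanism was used by Letcher [10] for two-player games.

**Theorem 4.1.** *Let $\psi$ be a rule with $\kappa(\psi)>1$. Then there is an inconsistent problem satisfying (H), with $N=M=2$, $t\le2$, $r=2$, affine sets and an invertible matrix $A$, and there are $x^*\in\mathbb R^2$ and $s^*>0$, with the following properties. For all positive step sizes with $\sum s_k=\infty$:*

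(a) *a sequence generated by Algorithm 3.1 converges only if $x^k=x^*$ for some $k$;*

(b) *if $s_k<s^*$ for all $k$, then no sequence with $x^0\ne x^*$ converges;*

(c) *if $\psi$ is real analytic on $(1,\infty)$ and the step sizes do not depend on $x^0$, then the sequence fails to converge for almost every $x^0$.*

*Suppose moreover that*

$$2(\mu-1)\psi'(\mu)>\psi(\mu)+1 \tag{4.1}$$

*at some point $\mu>1$ where $\psi$ is differentiable. Then one can take $A=I$, $t=1$ and three lines. Every rule for which $\psi(\lambda)/\sqrt\lambda$ is unbounded has infinite index and satisfies (4.1) at some point.*

The second family will always have the same form. For $0<\sigma<\frac12$, let

$$Q_{1,2}=\{y\in\mathbb R^2:\ \sqrt{1-\sigma}\,y_1\pm\sqrt\sigma\,y_2=0\},\qquad\beta_1=\beta_2=\tfrac12, \tag{4.2}$$

and put $D=\operatorname{diag}(1-\sigma,\sigma)$. Then $Q=\{0\}$ and $w(y)=Dy$. For $y\ne0$,

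$$m(y)=\frac{y^{\mathrm T}Dy}{\|Dy\|^2}\in\Big[\frac1{1-\sigma},\frac1\sigma\Big].$$

The map $W(y)=\psi(m(y))Dy$ is continuous, and $W(\tau y)=\tau W(y)$ for all real $\tau$.

**Lemma 4.1.** *Let $\psi\circ m$ be differentiable at $y^*\ne0$. Let $A$ be an invertible $2\times2$ matrix with $\|A\|=1$. Let $0<\alpha\le1$ and $\varepsilon=\alpha\psi(1/\alpha)$, and assume that*

$$\varepsilon+\operatorname{tr}\big(A^{\mathrm T}W'(y^*)A\big)<0. \tag{4.3}$$

*Take the sets (4.2), a line $C_1$ with weight $\alpha$, and $C_2=\mathbb R^2$ with weight $1-\alpha$ (omitted if $\alpha=1$). Then $C_1$ can be chosen so that the problem is inconsistent, satisfies (H), and has properties (a)–(c) with $x^*=A^{-1}y^*$.*

*Proof.* Put $B=A^{\mathrm T}DA$, $g(x)=\psi(m(Ax))$, $g_*=g(x^*)$ and $\nu=Bx^*/\|Bx^*\|$. Since $B$ is positive definite, $\langle\nu,x^*\rangle>0$. Let

$$C_1=\{x:\langle\nu,x\rangle=c\},\qquad c=\langle\nu,x^*\rangle+\frac{g_*\|Bx^*\|}\varepsilon>0.$$

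The problem is inconsistent because $0\notin C_1$. It satisfies (H) because $H(x)^2=x^{\mathrm T}Bx$. Outside $C_1$ we have $\lambda=1/\alpha$, so for all $x$,

$$V(x)=\varepsilon\big(\langle\nu,x\rangle-c\big)\nu+g(x)Bx.$$

If $V(x)=0$, then $Bx$ is a multiple of $\nu$, so $x=\tau x^*$ for some real $\tau$. Since $V(\tau x^*)=(\tau-1)\varepsilon c\,\nu$, the only zero of $V$ is $x^*$.

The Jacobian of $V$ at $x^*$ is

$$J=g_*B+\nu(\varepsilon\nu+\zeta)^{\mathrm T},\qquad\zeta=\|Bx^*\|\,\nabla g(x^*).$$

The function $g$ is constant on open rays from the origin, so $\langle\zeta,x^*\rangle=0$. Also $B^{-1}\nu=x^*/\|Bx^*\|$. The determinant formula for a rank-one perturbation gives

$$\det J=\det(g_*B)\Big(1+\frac{\varepsilon\langle\nu,x^*\rangle}{g_*\|Bx^*\|}\Big)>0.$$

By (4.3), $\operatorname{tr}J<0$. Thus both eigenvalues of $J$ have negative real part. By Lyapunov's theorem there is a symmetric positive definite $G$ with $GJ+J^{\mathrm T}G=-2I$. Hence, near $x^*$,

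$$\langle V(x),G(x-x^*)\rangle=-\|x-x^*\|^2+o(\|x-x^*\|^2)\le0. \tag{4.4}$$

(a) Let $x^k\to\bar x$. If $V(\bar x)\ne0$, then $\langle x^k-x^{k+1},V(\bar x)\rangle\ge\frac12s_k\|V(\bar x)\|^2$ for large $k$, which contradicts $\sum s_k=\infty$. So $\bar x=x^*$. By (2.3) and (4.4), $\|x^k-x^*\|_G$ is eventually nondecreasing. Since it tends to zero, it is eventually zero.

(b) The map $V$ is differentiable at its zero $x^*$ and grows at most linearly. So $\|V(x)\|\le L\|x-x^*\|$ for some $L$ and all $x$. If $s_k<s^*:=1/L$ and $x^k\ne x^*$, then $x^{k+1}\ne x^*$. Now apply (a).

(c) For $s>0$, the function $\det(I-sV'(x))$ is real analytic on the connected set $\mathbb R^2\setminus\{0\}$. At $x^*$ it equals $1-s\operatorname{tr}J+s^2\det J>0$, so it vanishes only on a null set. Thus $x\mapsto x-sV(x)$ is a local diffeomorphism outside a closed null set, and preimages of null sets under it are null. It follows that, for each $k$, the set of initial points with $x^k=x^*$ is null. Now apply (a). ∎

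*Proof of Theorem 4.1.* Fix a point $\mu>1$ at which $\psi$ is differentiable. For small $\sigma$ there is a unit vector $e=(e_1,e_2)$ with positive entries such that

$$e^{\mathrm T}D^{-1}e=\frac{e_1^2}{1-\sigma}+\frac{e_2^2}\sigma=\mu.$$

As $\sigma\to0$, we have $e_1\to1$ and $e_2/\sqrt\sigma\to\tau:=\sqrt{\mu-1}$. Put $y^*=D^{-1}e$. Then $m(y^*)=\mu$ and $\nabla m(y^*)=2e-2\mu De$. Therefore

$$W'(y^*)=\psi(\mu)D-2\psi'(\mu)\,e\,(\mu De-e)^{\mathrm T}. \tag{4.5}$$

*Case 1: (4.1) holds at some $\mu$.* By (4.5),

$$\operatorname{tr}W'(y^*)\to\psi(\mu)-2(\mu-1)\psi'(\mu)<-1\qquad(\sigma\to0).$$

So for small $\sigma$, Lemma 4.1 applies with $A=I$ and $\alpha=\varepsilon=1$. The resulting problem consists of three lines.

This case includes every rule for which $\psi(\lambda)/\sqrt\lambda$ is unbounded. Such a rule has infinite index by (2.2). Moreover, the locally Lipschitz function $(\psi(\lambda)+1)/\sqrt{\lambda-1}$ is then unbounded on $[2,\infty)$. So it has a positive derivative at some point $\mu$, and this is exactly (4.1).

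*Case 2: (4.1) holds nowhere.* By the preceding paragraph, $\psi(\lambda)=O(\sqrt\lambda)$. Hence $\alpha\psi(1/\alpha)\to0$ as $\alpha\to0$. Since $\kappa(\psi)>1$, we can choose $\mu$ with

$$\mu\sqrt{\mu-1}\,|\psi'(\mu)|>\psi(\mu).$$

Define $\delta_1,\delta_2$ by

$$\delta_1+\tau\delta_2=1,\qquad\tau\delta_1-\delta_2=\operatorname{sign}\psi'(\mu).$$

Squaring and adding gives $\delta_1^2+\delta_2^2=2/\mu$. Let $\delta=(\sqrt\sigma\,\delta_1,\delta_2)$. As $\sigma\to0$,

$$\frac{\delta^{\mathrm T}D\delta}\sigma\to\delta_1^2+\delta_2^2,\qquad\frac{e^{\mathrm T}\delta}{\sqrt\sigma}\to\delta_1+\tau\delta_2,\qquad\frac{(\mu De-e)^{\mathrm T}\delta}{\sqrt\sigma}\to\tau(\tau\delta_1-\delta_2).$$

By (4.5),

$$\frac{\delta^{\mathrm T}W'(y^*)\delta}\sigma\to\frac2\mu\Big(\psi(\mu)-\mu\sqrt{\mu-1}\,|\psi'(\mu)|\Big)<0.$$

Fix a small $\sigma$ for which the left side is negative. Let $o_1=\delta/\|\delta\|$, and let $o_2$ be a unit vector orthogonal to $o_1$. For $0<\eta\le1$, put $A=o_1o_1^{\mathrm T}+\eta\,o_2o_2^{\mathrm T}$. Then $A$ is invertible, $\|A\|=1$, and

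$$\operatorname{tr}\big(A^{\mathrm T}W'(y^*)A\big)=o_1^{\mathrm T}W'(y^*)o_1+\eta^2\,o_2^{\mathrm T}W'(y^*)o_2.$$

The first term is negative, so (4.3) holds when $\eta$ and $\alpha$ are small. Lemma 4.1 completes the proof. ∎

Call a rule *safe* if Algorithm 3.1 converges from every initial point whenever (H) and (S) hold. Safety for a class of matrices is defined in the same way.

**Corollary 4.1.**

(a) *A rule is safe if and only if it satisfies (1.4).*

(b) *For $\Lambda\ge1$, the rule $\min\{\lambda,\Lambda\}$ is safe if and only if $\Lambda\le2$. No rule $\lambda^\theta$ with $\theta>0$ is safe.*

(c) *There is a pointwise largest safe rule, namely*

$$\psi_*(\lambda)=\exp\big(2\arctan\sqrt{\lambda-1}\big),\qquad\text{and}\quad\sup\psi_*=e^\pi.$$

(d) *For the matrices with $AA^{\mathrm T}=\varrho I$, the rule $\sqrt\lambda$ is safe, and every safe rule is $O(\sqrt\lambda)$.*

*Proof.* Part (a) combines Theorems 3.1 and 4.1(b). The rules in (b) have indices $\sqrt{\Lambda-1}$ and $\infty$. In (c), $\psi_*(\sec^2\varphi)=e^{2\varphi}$, so $\kappa(\psi_*)=1$. By (2.2) with $\varphi'=0$, every rule of index at most $1$ is bounded by $\psi_*$. Part (d) follows from Theorem 3.2 and the last part of Theorem 4.1. ∎

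**Example 4.1.** We give explicit data for Algorithm 2.1. Let $A=I$, $\beta_1=\beta_2=\frac12$, and

$$C_1=\{x:\ 2x_1+x_2=106\},\qquad Q_{1,2}=\{y:\ 7y_1\pm y_2=0\}.$$

This is the problem of Lemma 4.1 with $\psi(\lambda)=\lambda$, $\sigma=1/50$, $\alpha=1$ and $x^*=(2,49)$. Indeed, $m(x^*)=530/49$ and $W(x^*)=\frac{53}5(2,1)=-u(x^*)$. The Jacobian of $V$ at $x^*$ is

$$J=\begin{pmatrix}-99/25&1258/1225\\-182/25&894/1225\end{pmatrix},\qquad\operatorname{tr}J=-\frac{3957}{1225},\qquad\det J=\frac{5618}{1225}.$$

So for every $s>0$, Algorithm 2.1 fails to converge from almost every initial point, although its factors never exceed $50$. On the same problem, Algorithm 3.1 with steps (S) converges from every initial point for the rules $\min\{\lambda,2\}$ and $\sqrt\lambda$.

Table 1 summarizes the results for the most natural rules.

| Rule $\psi(\lambda)$ | Index | Safe for all $A$ | Safe for $AA^{\mathrm T}=\varrho I$ |
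|---|---|---|---|
| $\min\{\lambda,\Lambda\}$, $1\le\Lambda\le2$ | $\sqrt{\Lambda-1}$ | yes | yes |
| $\min\{\lambda,\Lambda\}$, $\Lambda>2$ | $\sqrt{\Lambda-1}$ | no | no if $\Lambda>3$, by (4.1) |
| $\psi_*(\lambda)$ | $1$ | yes | yes |
| $\lambda^\theta$, $0<\theta\le\frac12$ | $\infty$ | no | yes |
| $\lambda^\theta$, $\theta>\frac12$ (including [9]) | $\infty$ | no | no |

*Table 1. Convergence of Algorithm 3.1 under (H) and (S).*

## 5. Concluding remarks

The consistency assumption in the theorem of Dang and Gao cannot be removed by reducing the step size. Under (H) and (S), it can be removed by applying a rule to the two factors, and condition (1.4) describes exactly the rules which work for every matrix. For matrices with $AA^{\mathrm T}=\varrho I$, square-root extrapolation is possible and no faster growth is. As the exponent increases from $0$ to $\frac12$, the criterion minimized by the limit passes from least squares to minimax.

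The convergence theorems are proved for metric projections, and they make no claim about speed. The counterexamples also apply to the subgradient form of the algorithm, of which the metric form is a special case. For $AA^{\mathrm T}=\varrho I$ we have found the sharp order of growth but not the whole class of safe rules; in particular, truncation levels $2<\Lambda\le3$ remain open there.

## References

[1] *H. H. Bauschke, P. L. Combettes*: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed., Springer, Cham, 2017.

[2] *H. H. Bauschke, C. Wang, X. Wang, J. Xu*: On subgradient projectors. SIAM J. Optim. *25* (2015), 1064–1082.

[3] *J. Y. Bello Cruz, A. N. Iusem*: Convergence of direct methods for paramonotone variational inequalities. Comput. Optim. Appl. *46* (2010), 247–263.

[4] *C. Byrne*: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. *18* (2002), 441–453.

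[5] *Y. Censor, T. Elfving, N. Kopf, T. Bortfeld*: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. *21* (2005), 2071–2084.

[6] *Y. Censor, A. Motova, A. Segal*: Perturbed projections and subgradient projections for the multiple-sets split feasibility problem. J. Math. Anal. Appl. *327* (2007), 1244–1256.

[7] *Y. Censor, M. Zaknoon*: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018).

[8] *P. L. Combettes*: Inconsistent signal feasibility problems: least-squares solutions in a product space. IEEE Trans. Signal Process. *42* (1994), 2955–2966.

[9] *Y. Dang, Y. Gao*: A new simultaneous subgradient projection algorithm for solving a multiple-sets split feasibility problem. Appl. Math. *59* (2014), 37–51.

[10] *A. Letcher*: On the impossibility of global convergence in multi-loss optimization. arXiv:2005.12649 (2020).

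[11] *N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien*: Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. Proceedings of AISTATS, 2021.

[12] *F. Orabona, R. D'Orazio*: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219 (2025).

[13] *A. Orvieto, S. Lacoste-Julien, N. Loizou*: Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. Proceedings of NeurIPS, 2022; arXiv:2205.04583.

[14] *G. Pierra*: Decomposition through formalization in a product space. Math. Program. *28* (1984), 96–115.

[15] *Y. Tang, C. Zhu, H. Yu*: Iterative methods for solving the multiple-sets split feasibility problem with splitting self-adaptive step size. Fixed Point Theory Appl. *2015* (2015), Article ID 178.
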